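# Two-Tier Ridge: the resolution limit of clustering against a control group under Gaussian noise, and the price of user independence

Claude

*Autonomous unpublished manuscript*

Clustering a few expression profiles requires a distance and a threshold, and a control group is often the only source for either. We determine how small a difference between samples can be resolved with $S$ controls, in any dimension, when the noise is Gaussian with a common unknown covariance. Let there be $R$ test samples and an error probability $\alpha\le1/20$, with $R\le\min(S,1/\alpha)$ and $S\ge C\log(R/\alpha)$. For every mean difference $\delta$ and covariance $\Sigma$, an explicit index decides whether any method recovers the subgroups, up to absolute constant factors in $\delta$ and $S$. Recovery is required for all subgroup sizes, all orientations of the gene axes and all noise covariances bounded by $\Sigma$. We then give a polynomial-time method, Two-Tier Ridge (TTR), whose only input besides the data is $\alpha$. It reaches this limit for all $(\delta,\Sigma)$ at once, up to a further factor $(1+\log S/\log(R/\alpha))^{1/8}$ in the length of $\delta$. No method achieves a factor of smaller order.

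## 1 Introduction

An expression study may measure tens of thousands of genes in a few samples. The genes are co-regulated, so normal variation is much larger in some directions than in others. Whether two profiles belong together depends on this variation, which is unknown.

Topological methods based on Mapper [1] learn it from a control group. Progression Analysis of Disease (PAD) subtracts a linear fit to normal tissue [2]. The Two-Tier Mapper (TTMap) of Jeitziner et al. [3] subtracts the nearest point of a box spanned by the controls. It then links samples whose deviations are closer than a data-driven threshold, with the aim of removing the user from the analysis. That threshold rests on a Poisson approximation, which presupposes weak dependence between genes, and the theorems of [3] concern stability under perturbations. They leave open which subgroups can be recovered from a given number of controls, and what is lost when the user makes no choices.

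Statistics gives partial answers. Hotelling's test uses the full covariance but needs more samples than genes [4]. Tests based on Euclidean distance work in any dimension and are minimax for Euclidean separation [5], [6], but they do not exploit directions of low noise. Regularized tests have been analyzed in proportional dimension [7] and over smoothness classes [8], and finitely many strong noise factors can be removed [9]. For clustering with unknown covariance, optimal rates are known when samples outnumber genes [10] or when the covariances are well conditioned [11]. To our knowledge, no earlier result gives matching bounds for each mean difference, each covariance and each number of controls.

Here we give such bounds for Gaussian noise with a common covariance, when the controls are at least as numerous as the test samples. Under the conditions of Section 2.2, we i) identify the resolution limit up to absolute constants, ii) construct a user-independent method that is calibrated for every covariance, and iii) determine the order of the loss that user independence entails.

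## 2 Results

### 2.1 Method description

#### 2.1.1 Overview

The data are independent vectors in $\mathbb R^d$: controls $N_1,\dots,N_S\sim\mathcal N(\mu,\Sigma)$ and test samples $T_k\sim\mathcal N(\theta_k,\Sigma)$ for $1\le k\le R$. The means and $\Sigma\succ0$ are unknown. The *subgroups* are the classes of test samples with equal means. Throughout, $S\ge6$, $R\ge2$, $0<\alpha\le1/20$, and
$$x=\log(R/\alpha)>3,\qquad y=x+\sqrt{x\log S},\qquad n=\lfloor S/2\rfloor-1 .$$

Fixed orthonormal contrasts of the controls give $2n+1$ independent $\mathcal N(0,\Sigma)$ vectors. One is called $Z_0$, another $n$ form the rows of a matrix $Z$, and the last $n$ are called $Z'_1,\dots,Z'_n$. The first part of TTR learns normal variation from $Z$. The second part uses the other vectors to decide which test samples to link.

#### 2.1.2 Ridge deviation assessment

Let $G=ZZ^\top-\lambda_{\min}(ZZ^\top)I$, with eigenvalues $\gamma_1\ge\dots\ge\gamma_n=0$. For $\lambda>0$, the *deviation operator* is
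$$D_\lambda=\lambda^{-1}\big(I-Z^\top(G+n\lambda I)^{-1}Z\big).$$
Up to a factor, $D_\lambda v$ is the residual of a ridge regression of $v$ on the rows of $Z$. Its penalty, $n\lambda-\lambda_{\min}(ZZ^\top)$, may be negative.

A *scale* is a power of two, $m=1,2,4,\dots$, and we write $\bar m=\min(m,d)$. At each scale $m\le n$, TTR uses
$$\hat\lambda_m=\frac1n\Big(\frac1{\bar m}\sum_{j\ge\bar m}\gamma_j^2\Big)^{1/2}.$$
Scales with $\hat\lambda_m=0$ are discarded.

#### 2.1.3 Two-tier linkage

For a pair $k<l$, put $\delta=\theta_k-\theta_l$ and
$$X_\pm=(T_k-T_l)/2\pm Z_0/\sqrt2 .$$
These are two independent $\mathcal N(\delta/2,\Sigma)$ vectors. The vectors $D_{\hat\lambda_m}X_+$ with $m<y$ span the first tier, and those with $m\ge y$ span the second. For a tier $E$ of dimension $p$, let
$$H(E)=\max_{0\ne w\in E}\frac{\langle w,X_-\rangle^2}{\sum_i\langle w,Z_i'\rangle^2}.$$
Its p-value is the probability that a ratio of independent variables $\chi^2_p/\chi^2_{n-p+1}$ exceeds $H(E)$. It is $1$ if $p=0$.

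The two samples are linked if both p-values exceed $e^{-2x}$. TTR returns the connected components of the resulting graph.

### 2.2 Theoretical aspects

Let $s_1\ge\dots\ge s_d$ be the eigenvalues of $\Sigma$, and set
$$\tau_m=\sum_{j\ge m}s_j^2,\qquad \lambda_m=\sqrt{\tau_{\bar m}/\bar m},\qquad q_m=\delta^\top(\Sigma+\lambda_mI)^{-1}\delta .$$
The *resolution index* at depth $M\ge1$ is
$$\Gamma_M(\delta,\Sigma)=\max_W\ \frac{\delta^\top W\delta}{\sqrt x\,\|\Sigma W\|_F+x\,\|\Sigma W\|},\qquad W=\sum_{m\le M}\nu_m(\Sigma+\lambda_mI)^{-1}.$$
The sum runs over scales, and the maximum over weights $\nu_m\ge0$ that are not all zero. The norms are the Frobenius and operator norms. Thus $\Gamma_M$ is the best signal-to-noise ratio of a mixture of ridge-regularized Hotelling statistics.

**Definition.** Let $\delta\neq0$. A method *resolves* $(\delta,\Sigma)$ if it returns the true partition with probability at least $1-\alpha$ whenever, for some orthogonal $U$, some $0\prec\Sigma'\preceq\Sigma$ and some $\theta$, the noise covariance is $U\Sigma'U^\top$ and every $\theta_k$ lies in $\{\theta,\theta+U\delta\}$.

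The method may be tailored to $(\delta,\Sigma)$ and may take any amount of time. It must handle all subgroup sizes, including a homogeneous test group, and must still work when the noise is reduced. Without the last requirement it could rely on a coincidence, such as $\delta$ being the first principal axis of the noise.

The following results are proved in Section 4, with absolute constants $c_0,c,C$. The first needs no further assumption. For the others, assume $x\le c_0S$ and $R\le\min(S,1/\alpha)$.

- *Calibration* (Theorem 4.1). For every $\Sigma$, TTR splits some subgroup with probability at most $\alpha^2$.
- *Resolution limit* (Theorems 4.3 and 4.6). Some method resolves $(\delta,\Sigma)$ if $\Gamma_{c_0S}\ge C$. None does if $\Gamma_{200S}\le c$.
- *User-independent recovery* (Theorem 4.4). TTR recovers any number of subgroups if every nonzero mean difference has $\Gamma_{c_0S}\ge C(1+\log S/x)^{1/4}$.
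- *Universality* (Corollary 4.7). If any method resolves $(\delta,\Sigma)$ with $S$ controls, then TTR resolves $(K\delta,\Sigma)$ with $CS$ controls, where $K=C(1+\log S/x)^{1/8}$.
- *Price of user independence* (Theorem 4.8). No method has this property with a factor $K$ of smaller order.

User independence therefore costs only a constant precisely when $\log(R/\alpha)$ is at least of order $\log S$.

### 2.3 Examples

#### 2.3.1 The classical distances

Since $\lambda_1=\|\Sigma\|_F$, the scale $m=1$ gives
$$\Gamma_M\ge\frac{|\delta|^2}{2(\sqrt x\|\Sigma\|_F+x\|\Sigma\|)},$$
which is the Euclidean rate [6]. If $M\ge2d$, a scale $m\ge d$ gives $\Gamma_M\ge\delta^\top\Sigma^{-1}\delta/(2\sqrt{xd}+2x)$, which is the rate of Hotelling's test.

#### 2.3.2 Power-law spectra

Fix $R$, $\alpha$ and $a>1/2$. Let $s_j=j^{-a}$ and $d\ge400S$, and let $\delta$ point along the $j$-th eigenvector. For $m\le d/2$ we have $\lambda_m\asymp m^{-a}$ and $q_m\asymp|\delta|^2\min(j,m)^a$. By (3) below, $\Gamma_M\asymp|\delta|^2\min(j,M)^{a-1/2}$ for $M\le d/2$. For large $S$, the resolution limit is therefore
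$$|\delta|^2\asymp\min(j,S)^{1/2-a},$$
however many genes there are. The Euclidean rate is $|\delta|^2\asymp1$.

This example also shows the role of negative penalties. Let $a\le1$ and $d\to\infty$, with $S$ and $|\delta|$ fixed. Then $ZZ^\top/\operatorname{tr}\Sigma\to I$ and $\operatorname{tr}\Sigma\to\infty$, while $ZX_+$ stays bounded in probability. Hence $X_+^\top Z^\top(ZZ^\top+\rho I)^{-1}ZX_+\to0$ in probability, uniformly over $\rho\ge0$. Projecting away the span of the controls, or using any nonnegative penalty, leaves the Euclidean statistic unchanged in the limit.

#### 2.3.3 Comparing two labelled groups

Two Gaussian groups of sizes $n_1,n_2$ with mean difference $\delta$ yield one vector with mean $(n_1n_2/(n_1+n_2))^{1/2}\delta$ and $n_1+n_2-2$ noise contrasts. When the weighted average of the two means is zero, the remaining orthonormal combination is also noise. Our proofs use only one signal vector and a supply of noise vectors. They therefore also give the detection limit, and the cost of adaptation, for the two-sample problem, with $S\asymp n_1+n_2$ and $x=\log(2/\alpha)$.

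## 3 Discussion

For a method that must work in every orientation and under reduced noise, $S$ controls allow whitening down to the level $\lambda_m$ with $m\asymp S$, and no further. This level depends on the *squares* of the small eigenvalues. Controls can thus remove variation even when the total remaining variance is arbitrarily large.

Several ingredients come from earlier work. Splitting an observation by adding and subtracting noise is data fission [12]. Hotelling's test on an independently chosen subspace appears in [13]. Negative ridge penalties, and the separation of a spectrum into head and tail, are analyzed in [14], [15]. Random-sign priors are classical [16], and Spokoiny [17] showed that adaptation can be costly in testing. The main new steps are the construction in Theorem 4.6, which hides an arbitrary $\delta$ under a covariance bounded by an arbitrary $\Sigma$, and the matching bound for ridge mixtures in Lemma 4.2.

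The results have limits. The constants are not optimized, so only the calibration theorem is informative for very small control groups. The lower bound does not cover methods that assume sparsity in the given gene axes, or that assume all subgroups are large. TTR has not been tested on biological data.

## 4 Methods

### 4.1 Conventions

The letters $c,C$ denote positive absolute constants that may change between lines. The constant $c_0$ is fixed, small enough for the proofs of Theorems 4.3 and 4.4. Since $x>3$, the condition $x\le c_0S$ makes $S$ large. We write $\Sigma+\lambda$ for $\Sigma+\lambda I$ and work in an eigenbasis of $\Sigma$. Sums over $m$ run over scales.

### 4.2 Theoretical part

#### 4.2.1 Mathematical background

**Hotelling's statistic.** Let $E$ be a subspace of dimension $1\le p\le n$, independent of $X_-$ and the $Z_i'$. Given $E$, the statistic $H(E)$ is a ratio of independent variables $\chi_p^2(\kappa)/\chi^2_{n-p+1}$ [4, Chapter 5], with noncentrality
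$$\kappa=\max_{0\neq w\in E}\frac{\langle w,\delta\rangle^2}{4\,w^\top\Sigma w}.$$
If $p\le n/2$ and $x\le cn$, then
$$\kappa\ge C(\sqrt{px}+x)\ \Longrightarrow\ \mathbb P(\text{p-value}>e^{-2x})\le e^{-3x}.\tag{1}$$

Indeed, $|\chi_k^2-k|\le2\sqrt{kt}+2t$ with probability at least $1-2e^{-t}$ [18]. The denominator therefore has relative error $O(\sqrt{x/n})$, and $p\sqrt{x/n}\le\sqrt{px}$. So the critical value of $(n-p+1)H$ is at most $p+C(\sqrt{px}+x)$. Writing the numerator as $(g+\sqrt\kappa)^2+\chi^2_{p-1}$, with $g$ standard normal, shows that $(n-p+1)H\ge p+\kappa/8-C(\sqrt{px}+x)$ with the stated probability.

**Overlap.** Let $\operatorname{ov}(P,Q)=\int\min(dP,dQ)$. The two error probabilities of any test sum to at least the overlap. Applying a common Markov kernel cannot decrease it, and the overlap of product measures is at least the product of the overlaps. Also $\operatorname{ov}\ge1/(2(1+\chi^2))$, where $\chi^2$ is the chi-square divergence [19, Section 2.4].

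If $P=\mathcal N(0,I)$ and $Q$ is a mixture of laws $\mathcal N(u,I)$, then $1+\chi^2=\mathbb E\,e^{\langle u,u'\rangle}$ for independent copies $u,u'$.

**Spectral estimates.** For $m<2d$,
$$m/8\le\|\Sigma(\Sigma+\lambda_m)^{-1}\|_F^2\le2m.\tag{2}$$
For the upper bound, split the sum at $\bar m$. For the lower bound, if $s_{\bar m}\ge\lambda_m$, each of the first $\bar m$ terms is at least $1/4$. Otherwise the terms with $j\ge\bar m$ sum to at least $\tau_{\bar m}/(4\lambda_m^2)=\bar m/4$.

Scales $m\ge2d$ repeat an earlier value of $\lambda_m$, so they may be omitted from $\Gamma_M$. For weights on the other scales, (2) gives $\|\Sigma W\|_F^2\ge\sum m\nu_m^2/8$. Consequently
$$\max_{m\le M}\frac{q_m}{\sqrt{2xm}+x}\le\Gamma_M\le\Big(\frac8x\sum_{m\le M}\frac{q_m^2}{m}\Big)^{1/2}.\tag{3}$$

Now let $\nu$ be supported on any scales $m\ge x$, and put $\omega_m=\sqrt m\,\nu_m$. Then
$$\big(\sqrt x\|\Sigma W\|_F+x\|\Sigma W\|\big)^2\le Cx\Big(\sum_m\omega_m^2+\sum_{m,m'\le d}\omega_m\omega_{m'}\sqrt{\frac{\tau_{\max(m,m')}}{\tau_{\min(m,m')}}}\Big).\tag{4}$$
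To see this, use $s_j/(s_j+\lambda_m)\le\mathbf 1_{j<m}+\mathbf 1_{j\ge m}\,s_j/\lambda_m$. The first terms contribute a squared norm of at most $\sum\nu_m\nu_{m'}\min(m,m')\le C\sum\omega_m^2$. The second terms contribute the double sum. Finally, $\|\Sigma W\|^2\le(\sum\nu_m)^2\le(2/x)\sum\omega_m^2$.

**Hypotheses on the controls.** Subscripts $h$ and $t$ denote the first $\lfloor n/4\rfloor$ coordinates and the remaining ones, if any. Put $\ell^2=n^{-1}\sum_{j>n/8}s_j^2$. Then
$$\|\Sigma_t\|\le\sqrt8\,\ell,\quad\|\Sigma_t\|_F\le\sqrt n\,\ell,\quad\sum_j\min(s_j,\ell)^2\ge\frac{n\ell^2}8,\quad\lambda_m\ge\sqrt{\frac nm}\,\ell\ \ \text{for } m\le \frac n8.\tag{5}$$
For the third inequality, distinguish whether some $j>n/8$ has $s_j\ge\ell$. The others follow from the definitions.

Section 4.2.4 shows that, for any fixed $\delta$, the following hold with probability at least $1-Ce^{-cn}$.

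- (H1) $n\Sigma_h/16\preceq Z_h^\top Z_h\preceq4n\Sigma_h$.
- (H2) $\Delta:=G-Z_hZ_h^\top$ satisfies $\|\Delta\|\le Cn\ell$.
- (H3) $\|Z_t\Sigma_t^{1/2}\|^2\le Cn\ell^2$ and $|Z_t\delta_t|^2\le Cn\ell|\delta_t|^2$.
- (H4) $c\lambda_m\le\hat\lambda_m\le C\lambda_m$ for all $m\le cn$.

#### 4.2.2 Recovery theorems

**Theorem 4.1. Calibration.** *For all $S\ge6$, all means and all $\Sigma\succ0$, TTR splits some subgroup with probability at most $\alpha^2$.*

*Proof.* The tiers depend only on $(Z,X_+)$, which is independent of $X_-$ and the $Z'_i$. If $\theta_k=\theta_l$, each p-value is therefore at most $e^{-2x}$ with probability at most $e^{-2x}$. There are fewer than $R^2$ p-values, and $R^2e^{-2x}=\alpha^2$. ∎

**Lemma 4.2. Deviation directions.** *There is an absolute constant $C_1$ with the following property. Fix $Z$ satisfying (H1)–(H3), finitely many positive numbers $\rho_i\ge C_1\ell$, and weights $\nu_i\ge0$, not all zero. Put*
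$$W=\sum\nu_i(\Sigma+\rho_i)^{-1},\qquad w=\sum\nu_iD_{\rho_i}X_+ .$$
*Suppose that $x\le z\le n$, $K\ge C_1$ and $\delta^\top W\delta\ge K(\sqrt z\|\Sigma W\|_F+z\|\Sigma W\|)$. Then, with probability at least $1-e^{-3x}$, we have $w\ne0$ and $\langle w,\delta\rangle^2\ge cKz\,w^\top\Sigma w$.*

*Proof.* Let $\rho$ be one of the $\rho_i$. Completing the square gives, for every $v$,
$$\rho\,v^\top D_\rho v=\min_{a\in\mathbb R^n}\big\{|v_h-Z_h^\top a|^2+|v_t|^2-2a^\top Z_tv_t+a^\top(\Delta+n\rho)a\big\}.$$
For large $C_1$ we have $\|\Delta\|\le n\rho/4$ and $\|\Sigma_t\|\le\rho$. Moreover,
$$|2a^\top Z_tv_t|\le\frac{n\rho}4|a|^2+\frac{4|Z_tv_t|^2}{n\rho}.$$
For $b>0$, the minimum of $|v_h-Z_h^\top a|^2+b|a|^2$ is $b\,v_h^\top(Z_h^\top Z_h+b)^{-1}v_h$. Apply this with $b=n\rho/2$ and $b=3n\rho/2$, and use (H1). With $Z_t^\top Z_t$ extended by zero, we obtain
$$c(\Sigma+\rho)^{-1}-\frac{4Z_t^\top Z_t}{n\rho^2}\ \preceq\ D_\rho\ \preceq\ C(\Sigma+\rho)^{-1}+\frac{4Z_t^\top Z_t}{n\rho^2}.\tag{6}$$
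By (H3), the quadratic form of the error term at $\delta$ is at most $(C/C_1)\,\delta^\top(\Sigma+\rho)^{-1}\delta$.

Put $Q=\delta^\top W\delta$, $u=\Sigma^{-1/2}\delta/2$, and
$$A=\Sigma^{1/2}\Big(\sum\nu_iD_{\rho_i}\Big)\Sigma^{1/2},\qquad B=C\Sigma W+\sum\frac{4\nu_i}{n\rho_i^2}\,\Sigma^{1/2}Z_t^\top Z_t\Sigma^{1/2}.$$
For large $C_1$, (6) yields $-B\preceq A\preceq B$, $u^\top Au\ge cQ$ and $u^\top Bu\le CQ$.

The second term of $B$ has rank at most $n$. By (H3), its operator norm is at most $C\ell\sum\nu_i/\rho_i$. On the other hand, $s/(s+\rho)\ge\min(s,\ell)/(2\rho)$, so (5) gives $\|\Sigma W\|_F\ge c\sqrt n\,\ell\sum\nu_i/\rho_i$. Hence
$$\|B\|_F\le C\|\Sigma W\|_F\le\frac{CQ}{K\sqrt z},\qquad\|B\|\le C\|\Sigma W\|+\frac{C\|\Sigma W\|_F}{\sqrt n}\le\frac{CQ}{Kz}.$$
Write $A=B^{1/2}OB^{1/2}$ with $\|O\|\le1$. It follows that $A$ satisfies the same two norm bounds, and that $|Au|^2\le\|B\|\,u^\top Bu\le CQ^2/(Kz)$.

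Now $X_+=\Sigma^{1/2}(u+g)$ with $g$ standard normal. By Gaussian concentration, with probability at least $1-e^{-3x}$,
$$|\langle Au,g\rangle|\le C\sqrt x\,|Au|\le\frac{CQ}{\sqrt K},\qquad|Ag|\le\|A\|_F+C\sqrt x\,\|A\|\le\frac{CQ}{K\sqrt z}.$$
On this event, $\langle w,\delta\rangle=2u^\top A(u+g)\ge cQ$ and $w^\top\Sigma w=|A(u+g)|^2\le CQ^2/(Kz)$. ∎

**Theorem 4.3. Sufficiency.** *If $x\le c_0S$ and $\Gamma_{c_0S}(\delta,\Sigma)\ge C$, some method resolves $(\delta,\Sigma)$.*

*Proof.* Take weights attaining $\Gamma_{c_0S}$. Run TTR with a single tier, spanned by $\sum\nu_mD_{\lambda_m}X_+$, where the $\lambda_m$ are computed from $\Sigma$. This method is invariant under rotations, so assume $U=I$.

Replacing $\Sigma$ by $\Sigma'\preceq\Sigma$, with the $\lambda_m$ held fixed, can only increase $\delta^\top W\delta$. It can only decrease $\ell$ and the ordered eigenvalues of $\Sigma W$, because $s\mapsto\sum\nu_ms/(s+\lambda_m)$ is increasing. By (5), $\lambda_m\ge C_1\ell$ for $m\le c_0S$ when $c_0$ is small.

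For a pair with different means, apply Lemma 4.2 to $\Sigma'$ with $z=x$, and then (1) with $p=1$. The pair is linked with probability at most $Ce^{-cn}+2e^{-3x}\le e^{-2x}$. Pairs with equal means are treated as in Theorem 4.1. A union bound finishes the proof. ∎

**Theorem 4.4. User-independent recovery.** *Suppose that $x\le c_0S$ and that*
$$\Gamma_{c_0S}(\theta_k-\theta_l,\Sigma)\ge C\,(1+\log S/x)^{1/4}\quad\text{whenever }\theta_k\ne\theta_l .$$
*Then TTR returns the true partition with probability at least $1-\alpha$.*

*Proof.* Fix a pair with $\delta\ne0$. The assumption gives $\Gamma_{c_0S}\ge K_0\sqrt{y/x}$, where $K_0$ is as large a constant as we wish. Take an optimal $W$ supported on scales $m<2d$. Split it as $W_1+W_2$ according to whether $m<y$ or $m\ge y$. One of the two parts carries at least half of $\delta^\top W\delta$. Neither part has larger norms $\|\Sigma W_i\|_F$ or $\|\Sigma W_i\|$ than $W$ has.

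Condition on $Z$ satisfying (H1)–(H4). Replacing $\lambda_m$ by $\hat\lambda_m$ changes all these quantities by bounded factors. By (5), $\hat\lambda_m\ge C_1\ell$ for $m\le c_0S$ when $c_0$ is small.

*If $W_1$ carries half*, Lemma 4.2 with $z=x$ gives $\kappa\ge cK_0\sqrt{xy}$ in the first tier. Its dimension is at most $1+\log_2y\le y$, so $\sqrt{px}+x\le2\sqrt{xy}$.

*If $W_2$ carries half*, then (2) and the Cauchy–Schwarz inequality give
$$\|\Sigma W_2\|\le\sum_{m\ge y}\nu_m\le4\|\Sigma W_2\|_F/\sqrt y .$$
Since $\delta^\top W_2\delta\ge\frac12K_0\sqrt y\,\|\Sigma W_2\|_F$, Lemma 4.2 applies with $z=y\le n$. It gives $\kappa\ge cK_0y$ in the second tier. This tier has dimension $O(\log S)$, so $\sqrt{px}+x\le Cy$.

In both cases (1) applies, and we conclude as in Theorem 4.3. ∎

#### 4.2.3 Impossibility theorems

**Lemma 4.5. Shifting a Gram matrix.** *Let $\xi_1,\dots,\xi_L$ be independent $\mathcal N(0,\Omega)$ vectors, and let $k\ge1$ be an integer. Let $\Lambda^2>0$ be the sum of the squared eigenvalues of $\Omega$, omitting the largest $L+4k-1$. Adding $t\in[0,2\sqrt k\Lambda]$ to the first diagonal entry of their Gram matrix gives a law whose overlap with the original is at least $(1-t/(2\sqrt k\Lambda))^k$.*

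*Proof.* Condition on $\xi_2,\dots,\xi_L$ and on their inner products with $\xi_1$. Then $\xi_1$ is Gaussian, and its covariance differs from $\Omega$ by a matrix of rank at most $L-1$. By interlacing, its ordered eigenvalues $b_j$ satisfy $\sum_{j\ge4k}b_j^2\ge\Lambda^2$.

A noncentral $\chi_1^2$ variable is, in law, a central one plus an independent compound Poisson variable. So $|\xi_1|^2$ has the law of $\sum b_jg_j^2$ plus an independent term, and it suffices to shift $\sum b_jg_j^2$.

Split the indices by residue modulo $4k$. By monotonicity, each class has $\sum b_j^2\ge\Lambda^2/(4k)$. Group the classes in fours, which gives $k$ independent summands. The characteristic function of each is bounded at $\eta$ by $(1+\eta^2\Lambda^2/k)^{-1}$. Its density is therefore at most $\sqrt k/(2\Lambda)$.

Sums of independent gamma variables are self-decomposable, and self-decomposable laws are unimodal [20]. Translating a unimodal density $f$ by $h$ changes it by at most $h\sup f$ in total variation. Translate each summand by $t/k$ and multiply the overlaps. ∎

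**Theorem 4.6. Necessity.** *Suppose that $R\le\min(S,1/\alpha)$ and $x\le S$. If $\delta\ne0$ and $\Gamma_{200S}(\delta,\Sigma)\le c$, no method resolves $(\delta,\Sigma)$.*

*Proof.* Write $\Gamma=\Gamma_{200S}\le1$, $L=S+R$ and $k=\lceil x\rceil$. We construct a covariance below $\Sigma$ under which one test sample of mean $\delta$ can hardly be told apart from samples of mean zero.

*Step 1. Splitting the signal.* Let $m_0\ge8$ be the scale in $[2x,4x)$. Let $m_*$ be the first scale from $m_0$ on that exceeds $d$ or is at least $16(L+4k)$. Then $m_*\le200S$. In this proof all scales lie between $m_0$ and $m_*$.

Assign the indices $j<m_0$ to the scale $m_0$, and the indices $m/2\le j<m$ to each later scale $m$. Split the part of $\delta$ assigned to $m$ as $h_m+t_m$, where $h_m$ keeps the coordinates with $s_j\ge\lambda_m$. If $m>d$, then $t_m=0$. Let $\delta_*$ and $\Sigma_*$ be the parts of $\delta$ and $\Sigma$ on the indices $j\ge m_*$. With the convention $0/0=0$, put
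$$r_m=h_m^\top\Sigma^{-1}h_m,\qquad\beta_m=|t_m|^2/\tau_m,\qquad b_m=\sum_{m'\le m}\beta_{m'},$$
$$V=\sum_{m,m'}\beta_m\beta_{m'}\tau_{\max(m,m')}=\sum_{m<m_*}(\tau_m-\tau_{2m})b_m^2+\tau_{m_*}b_{m_*}^2 .$$
We claim that
$$q_m\le C\Gamma\sqrt{xm},\qquad\sum_mr_m^2/m\le C\Gamma^2x,\qquad V\le C\Gamma^2x.\tag{7}$$

The first bound follows from (3), since $m\ge x$.

For the second, take $\nu_m=r_m/m$. Since $q_m\ge r_m/2$, we have $\delta^\top W\delta\ge\frac12\sum r_m^2/m$. If $h_m\ne0$ and $m_0<m\le d$, then $s_{m/2}\ge\lambda_m$, so
$$\tau_{m/4}\ge\tau_m+\tfrac m4\lambda_m^2=\tfrac54\tau_m .$$
Along the scales with $h_m\ne0$, the numbers $\tau_m$ thus drop by a factor of at least $5/4$ every two steps. The right side of (4) is then at most $Cx\sum r_m^2/m$, and the definition of $\Gamma$ gives the claim.

For the third, take $\nu_m=\lambda_m\beta_m$. The right side of (4) is at most $CxV$. For $m'\ge m$, the coordinates of $t_{m'}$ have $s_j<\lambda_{m'}\le\lambda_m$. Therefore
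$$V\le2\sum_m\beta_m\sum_{m'\ge m}|t_{m'}|^2\le4\sum_m\beta_m\lambda_mq_m=4\,\delta^\top W\delta\le C\Gamma\sqrt{xV}.$$
This proves (7).

*Step 2. Redistributing the vectors $t_m$.* For each scale $m\le d$, let $Y_m$ be the span of the first $m-1$ coordinate vectors. In increasing order of $m$, choose in $Y_m$ a unit vector $f_m$ and two subspaces $F_m,F'_m$ of dimension $m/8$. We require them to be orthogonal to each other, to all earlier choices, and to all $h_{m'}$ and $t_{m'}$.

For $m'>m$, the vectors $h_{m'},t_{m'}$ are already orthogonal to $Y_m$. So at $m=2^im_0$ at most $3(i+1)+m/2-2\le m-1$ dimensions are needed, and the choice is possible.

Set $p_{m_0}=t_{m_0}$. For $m<m_*$, put $\vartheta=1-\tau_{2m}/\tau_m$ and
$$u_m=\vartheta p_m+\sqrt{\vartheta(1-\vartheta)}\,|p_m|f_m,\qquad p_{2m}=p_m-u_m+t_{2m}.$$
Then $u_m\in Y_m$, $u_m\perp p_m-u_m$ and $|u_m|^2=\vartheta|p_m|^2$. By induction, the vectors $u_m$ and $p_{m_*}$ are mutually orthogonal, their sum is $\sum t_m$, and
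$$|p_m|^2=\tau_mb_m,\qquad|u_m|^2=(\tau_m-\tau_{2m})b_m .$$
We obtain the orthogonal decomposition
$$\delta=h_{m_0}+\sum_{m<m_*}(u_m+h_{2m})+\zeta,\qquad\zeta=p_{m_*}+\delta_* .$$
If $m_*>d$, then $\zeta=0$.

*Step 3. The covariance.* Write $P_F$ for the orthogonal projection onto $F$. For $m<m_*$, let $E_m=\mathbb Ru_m+F_m$ and $v_m=|h_{2m}|^2/r_{2m}\le s_m$. Let $\Omega=0$ if $m_*>d$, and otherwise
$$\Omega=s_{m_*}P_{F_{m_*}}+\Sigma_*-\frac{\Sigma_*\delta_*\delta_*^\top\Sigma_*}{\delta_*^\top\Sigma_*\delta_*}\succeq0 .$$
Define $\Sigma_0$ by
$$4\Sigma_0=\sum_m\frac{h_mh_m^\top}{r_m}+\Big[\sum_{m<m_*}\big(s_mP_{E_m}+v_mP_{F'_m}\big)+\Omega\Big].$$

The first sum is at most $\Sigma$, by the Cauchy–Schwarz inequality on the disjoint supports of the $h_m$.

The bracket is also at most $\Sigma$. Indeed, let $\Pi_m$ be mutually orthogonal projections with ranges in $Y_m$. For every $t>0$, the sum of the $\Pi_m$ with $s_m>t$ projects into the span of the coordinates $j<m_*$ with $s_j>t$. Integrating over $t$ gives $\sum s_m\Pi_m\preceq\Sigma-\Sigma_*$. This bounds all the projection terms in the bracket, and the rest of $\Omega$ is at most $\Sigma_*$.

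Hence $\Sigma_0\preceq\Sigma/2$. By construction, $\Sigma_0\zeta=0$.

*Step 4. The overlap.* Consider $L$ independent Gaussian vectors with covariance $\Sigma_0$. Under the null all means are zero. Under the alternative the first vector has mean $\delta$. Their Gram matrix is a sum of independent Gram matrices, one for each of the orthogonal spaces
$$\mathbb Rh_{m_0},\qquad E_m,\qquad\mathbb Rh_{2m}+F'_m,\qquad\operatorname{range}\Omega+\mathbb R\zeta .$$

On the first space, $\log(1+\chi^2)\le4r_{m_0}\le8q_{m_0}\le C\Gamma x$.

On a space of the second or third kind, the noise is isotropic. Let $v$ be its variance, $e$ the dimension and $a$ the squared length of the mean. Spaces with $a=0$ contribute nothing. The law of the Gram matrix is unchanged if the mean is replaced by a vector with independent uniform coordinates $\pm\sqrt{a/e}$. This gives
$$\log(1+\chi^2)\le e\log\cosh\frac a{ev}\le\frac{a^2}{2ev^2}.$$
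For $E_m$ this is at most $C(\tau_m-\tau_{2m})b_m^2$, because $\tau_m-\tau_{2m}\le ms_m^2$. For $\mathbb Rh_{2m}+F_m'$ it is at most $Cr_{2m}^2/m$. By (7), the first three kinds of spaces together have overlap at least $\frac12e^{-C\Gamma x}$.

The last space matters only if $m:=m_*\le d$. There the alternative adds $|\zeta|^2$ to the first diagonal entry. Apply Lemma 4.5 to $\Omega/4$. Since $L+4k\le m/16$, interlacing gives $16\Lambda^2\ge ms_m^2/16+\tau_m$. Thus $\Lambda\ge c\sqrt m(s_m+\lambda_m)$, and by (7),
$$|\zeta|^2=\tau_mb_m+|\delta_*|^2\le\sqrt{\tau_mV}+(s_m+\lambda_m)q_m\le C\Gamma\sqrt x\,\Lambda .$$
For small $\Gamma$, this space has overlap at least $(1-C\Gamma)^k\ge e^{-C\Gamma x}$.

Since $e^{-x}\ge\alpha^2$, for small $\Gamma$ the total overlap is at least
$$\tfrac12e^{-x/4}\ge\tfrac12\sqrt\alpha>2\alpha.\tag{8}$$

*Step 5. Conclusion.* Rotate all vectors by one Haar-distributed orthogonal matrix. Given the Gram matrix, the law of the rotated data is the same under both hypotheses. Then add independent $\mathcal N(0,s_dI/2)$ noise to each vector. The overlap still exceeds $2\alpha$.

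Take the first vector as $T_1$ and the others as the remaining test samples and the controls. The two laws are mixtures of models allowed in the definition of resolving, with $0\prec\Sigma'=\Sigma_0+s_dI/2\preceq\Sigma$. Their true partitions differ. No method can have error at most $\alpha$ under both. ∎

**Corollary 4.7. Universality.** *Suppose that $R\le\min(S,1/\alpha)$ and $x\le S$. If some method resolves $(\delta,\Sigma)$ with $S$ controls, then TTR resolves $(K\delta,\Sigma)$ with $\lceil200S/c_0\rceil$ controls, where $K=C(1+\log S/x)^{1/8}$.*

*Proof.* The given method also resolves $(\delta,\Sigma')$ for every $0\prec\Sigma'\preceq\Sigma$. Theorem 4.6 gives $\Gamma_{200S}(\delta,\Sigma')>c$. The index is quadratic in $\delta$ and invariant under rotations, so Theorem 4.4 applies to $(KU\delta,U\Sigma'U^\top)$. ∎

**Theorem 4.8. Price of user independence.** *Suppose that $R\le1/\alpha$ and $x\le c_0S$. There are a dimension, a covariance $\Sigma$ and finitely many vectors $\delta$, each with*
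$$\Gamma_{c_0S}(\delta,\Sigma)\ge c\,(1+\log S/x)^{1/4},$$
*such that no single method resolves all the pairs $(\delta,\Sigma)$, however many controls it is given.*

By Theorem 4.3, each of these vectors is still resolved by some method after division by $c(1+\log S/x)^{1/8}$. So the orders of the factors in Theorem 4.4 and Corollary 4.7 are optimal.

*Proof.* Again all means are zero, except that $\theta_1=\delta$ under the alternative. By (8), it suffices to find a prior on $\delta$ with $1+\chi^2\le e^{x/4}$.

Let $c'$ be a small absolute constant. If $x\ge c'\log S$, take $d=1$, $\Sigma=1$ and $\delta^2=x/4$. Then $\Gamma_{c_0S}\ge1/8$, which suffices.

Otherwise take $d=2S$ and $s_j=1/j$. There are $J\ge\frac12\log S\ge x$ scales between $x$ and $c_0S$, and for these $\tau_m\asymp\lambda_m\asymp1/m$. From them form $a=\lfloor\sqrt{Jx}\rfloor$ disjoint groups of $b=\lfloor\sqrt{J/x}\rfloor$ scales. Choose one scale from each group, uniformly and independently. For each chosen $m$, set
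$$\delta_j=\pm\big(s_j/(3\sqrt m)\big)^{1/2}\qquad(m\le j<2m),$$
with independent uniform signs. All other coordinates are zero.

Two independent draws agree in a given group with probability $1/b$. Since $\cosh(1/(3\sqrt m))^m\le e^{1/18}\le1+1/9$ and $a/b\le2x$,
$$1+\chi^2\le\big(1+1/(9b)\big)^a\le e^{2x/9}.$$

For any such $\delta$, take $\nu_m=m^{-1/2}$ on the chosen scales. There $q_m\ge c\sqrt m$, so $\delta^\top W\delta\ge ca$. The right side of (4) is at most $Cxa$. Hence $\Gamma_{c_0S}\ge c\sqrt{a/x}\ge c(J/x)^{1/4}$. ∎

#### 4.2.4 Hypothesis verification

It remains to prove (H1)–(H4). We use two standard bounds for an $n\times k$ matrix $\mathbf g$ of independent standard normal entries. First, if $k\le n$, its singular values lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [21, Corollary 5.35]. Second, for any $k$ and any $A\succeq0$, with probability at least $1-2e^{-n}$,
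$$\|\mathbf gA\mathbf g^\top-(\operatorname{tr}A)I\|\le C\big(\sqrt n\|A\|_F+n\|A\|\big).\tag{9}$$
This follows by applying the tail bound for Gaussian quadratic forms [18, Lemma 1] on a $1/4$-net of the unit sphere.

Write $Z=\mathbf g\Sigma^{1/2}$. Each event below has probability at least $1-Ce^{-cn}$.

*(H1).* Apply the first bound to $\mathbf g_h$ with $t=\sqrt n/4$.

*(H2).* By (9) and (5), $\|Z_tZ_t^\top-(\operatorname{tr}\Sigma_t)I\|\le Cn\ell$. The matrix $Z_hZ_h^\top$ is positive semidefinite and singular. So $|\lambda_{\min}(ZZ^\top)-\operatorname{tr}\Sigma_t|\le Cn\ell$, and (H2) follows.

*(H3).* The first inequality follows from (9) with $A=\Sigma_t^2$. For the second, $|Z_t\delta_t|^2$ has the law of $(\delta_t^\top\Sigma_t\delta_t)\chi^2_n$, and $\|\Sigma_t\|\le\sqrt8\,\ell$.

*(H4).* Let $m\le\min(d,cn)$ be an integer and put $\Psi^2=\sum_{j\ge m}\gamma_j^2$. We must show that $\Psi\asymp n\sqrt{\tau_m}$. Weyl's inequalities, (H1), (H2) and (5) give
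$$\Psi\le4n\sqrt{\tau_m}+Cn^{3/2}\ell,\qquad n\sqrt{\tau_m}\le16\Psi+Cn^{3/2}\ell .$$
Since $n\ell^2\le\tau_m$, the upper bound follows. For the lower bound it suffices to show that $\Psi\ge cn^{3/2}\ell$.

Let $\mathbf g_1$ be the first $\lfloor n/4\rfloor$ rows of $\mathbf g$, and $\mathbf g_2$ the others. Then $\mathbf g_1\Sigma\mathbf g_2^\top$ is an off-diagonal block of $G$. Given $\mathbf g_1$, the restriction of $\mathbf g_2$ to the row space of $\mathbf g_1\Sigma$ has smallest singular value at least $\sqrt n/4$.

By (5), there is a diagonal matrix $0\preceq D\preceq\Sigma$ with $\|D\|\le\ell$ and $\|D\|_F^2=n\ell^2/8$. Writing $\sigma_j$ for singular values, we get
$$\gamma_j\ge\sigma_j(\mathbf g_1\Sigma\mathbf g_2^\top)\ge\tfrac14\sqrt n\,\sigma_j(\mathbf g_1\Sigma)\ge\tfrac14\sqrt n\,\sigma_j(\mathbf g_1D).$$
By (9), $\|\mathbf g_1D\|^2\le Cn\ell^2$. By [18, Lemma 1], $\|\mathbf g_1D\|_F^2\ge cn^2\ell^2$. Therefore
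$$\Psi^2\ge\tfrac n{16}\big(cn^2\ell^2-Cmn\ell^2\big)\ge cn^3\ell^2,$$
simultaneously for all $m$ below a small absolute multiple of $n$. ∎

## References

1. G. Singh, F. Mémoli, G. Carlsson. Topological methods for the analysis of high dimensional data sets and 3D object recognition. *Eurographics Symposium on Point-Based Graphics*, 2007.
2. M. Nicolau, A. J. Levine, G. Carlsson. Topology based data analysis identifies a subgroup of breast cancers with a unique mutational profile and excellent survival. *PNAS* 108, 2011.
3. R. Jeitziner, M. Carrière, J. Rougemont, S. Oudot, K. Hess, C. Brisken. Two-Tier Mapper: a user-independent clustering method for global gene expression analysis based on topology. arXiv:1801.01841.
4. T. W. Anderson. *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley, 2003.
5. Z. Bai, H. Saranadasa. Effect of high dimension: by an example of a two sample problem. *Statistica Sinica* 6, 1996.
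6. G. Blanchard, J.-B. Fermanian. Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.
7. H. Li, A. Aue, D. Paul, J. Peng, P. Wang. An adaptable generalization of Hotelling's $T^2$ test in high dimension. *Ann. Statist.* 48, 2020.
8. O. Hagrass, B. Sriperumbudur, B. Li. Spectral regularized kernel two-sample tests. *Ann. Statist.* 52, 2024.
9. M. Aoshima, K. Yata. Two-sample tests for high-dimension, strongly spiked eigenvalue models. *Statistica Sinica* 28, 2018.
10. D. Davis, M. Díaz, K. Wang. Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.
11. C. Huang, Y. Gu. Covariance projected spectral clustering for high-dimensional anisotropic mixtures: practical algorithm and optimal rates. arXiv:2502.02580.
12. J. Leiner, B. Duan, L. Wasserman, A. Ramdas. Data fission: splitting a single data point. arXiv:2112.11079.
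13. M. Lopes, L. Jacob, M. Wainwright. A more powerful two-sample test in high dimensions using random projection. *NeurIPS*, 2011.
14. A. Tsigler, P. Bartlett. Benign overfitting in ridge regression. *JMLR* 24, 2023.
15. A. Tsigler, L. Chamon, S. Frei, P. Bartlett. Benign overfitting and the geometry of the ridge regression solution in binary classification. arXiv:2503.07966.
16. Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
17. V. Spokoiny. Adaptive hypothesis testing using wavelets. *Ann. Statist.* 24, 1996.
18. B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 2000.
19. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
20. M. Yamazato. Unimodality of infinitely divisible distribution functions of class $L$. *Ann. Probab.* 6, 1978.
21. R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
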